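# Gradient flow can lose the entire benefit of superposition in simple autoencoders

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Superposition* lets a neural network store more sparse features than it has neurons. Consider a tied autoencoder with $n$ features, $d$ neurons, activation $t^m$ and feature probability $p$. Basu Roy Chowdhury and Weiner (2026) showed that suitable weights reduce its loss by order $\min(pd^m,dp^{1/m})$, against $pd$ without superposition, and asked whether gradient descent finds such weights. We prove that their bound cannot be strengthened to a general guarantee for training. Once $pn/d$ exceeds an explicit constant, gradient flow from a standard Gaussian initialization stays near equal-norm tight frames *for all time*. It reduces the loss by only $\Theta(pd)$, with a leading constant that we compute. The threshold for this trap is sharp, and for the cubic activation it equals the kurtosis of the feature values. We also show that zeroing enough columns at initialization restores the order $\min(pd^m,dp^{1/m})$.

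## 1 Introduction

Individual neurons in trained networks often respond to several unrelated features. Elhage et al. (2022) explain this by *superposition*: when features are rarely active, a network gains by assigning them overlapping directions and filtering the interference with a nonlinearity. This explanation needs superposed weights to have small loss, and it needs training to find them. Basu Roy Chowdhury and Weiner (2026), henceforth BW, proved the first part for a one-layer autoencoder with power activation, using a finite-field construction. Their fourth open problem asks about the second part. Recovery guarantees for given weights in the ReLU model appear in Ivanitskiy et al. (2026), and Shi et al. (2026) survey the area.

The closest earlier result on training is due to Kögler et al. (2024). For a sign encoder and a linear decoder, they prove that gradient descent treats sparse Gaussian data as if it were Gaussian, on bounded time intervals as the dimension grows. For other data their simulations leave this plateau later, so a bounded horizon does not determine the outcome. Several ideas used below also have precedents. Cowsik et al. (2024) study permutation-symmetric ReLU solutions with Gaussian interference. Nguyen (2021) reduces the mean-field training of tied autoencoders on Gaussian data to the dynamics of norms. Scherlis et al. (2022) show that kurtosis governs whether sharing dimensions is optimal in a quadratic model. Guo et al. (2026) approximate trained ReLU models by random directions on a subset of the features.

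We determine the outcome of training in the model of BW, at infinite time, when the number of active features per neuron exceeds a constant. All features end up in superposition, yet the loss reduction has the same order as with no superposition. The main difficulty is that the loss barely constrains the directions of individual features, so they may drift for arbitrarily long. We show that this drift never opens an escape route.

## 2 Model and results

We take the model of BW and add a training rule.

- The input $x\in\mathbb R^n$ has coordinates $x_i=\xi_ib_i$, with $\xi_i\sim\mu$ and $b_i\sim\mathrm{Bernoulli}(p)$ all independent. The law $\mu$ is symmetric, has finite moments $\mu_l$ of all orders, and has $\mu_2>0$.
- The reconstruction is $(W^TWx)^{\odot m}$. Here $W\in\mathbb R^{d\times n}$, the power is entrywise, and $m=2h-1\ge3$ is odd.
- The squared $L^2$ loss is $pn\mu_2-\tilde{\mathcal L}(W)$, where
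$$\tilde{\mathcal L}=2P-Q,\qquad P(W)=\mathbb E\langle x,(W^TWx)^{\odot m}\rangle,\qquad Q(W)=\mathbb E\|(W^TWx)^{\odot m}\|^2 .$$
- Training is the gradient flow $\dot W=\nabla\tilde{\mathcal L}(W)$ from $W(0)=\sqrt s\,V_0$, where $V_0$ has i.i.d. $N(0,1/d)$ entries. The choice $s=1$ gives columns of length about one.

By symmetry, every term in the multinomial expansions of $P$ and $Q$ is nonnegative. Hence, if $w_i$ are the columns of $W$,
$$P\ge p\mu_{m+1}\sum_i\|w_i\|^{2m},\qquad Q\ge p\mu_{2m}\sum_i\|w_i\|^{4m}.\tag{1}$$
Since $P$ has degree $2m$, the polynomial $\tilde{\mathcal L}$ tends to $-\infty$ at infinity, and trajectories are bounded. Bounded trajectories of analytic gradient flows converge (Łojasiewicz, 1984). We write $W_\infty$ for the limit.

For comparison, the best linear autoencoder has $\tilde{\mathcal L}=\mu_2pd$, and the best $W$ with orthogonal columns has $\tilde{\mathcal L}=(\mu_{m+1}^2/\mu_{2m})\,pd$. Theorem 2.2 of BW states that, for large $d$ and $n>d^m$,
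$$\min(pd^m,dp^{1/m})\lesssim\sup_W\tilde{\mathcal L}(W)\lesssim pd^m.\tag{2}$$

Our results depend on the *load* $\rho=pn/d$. Put $\sigma^2=\rho\mu_2$, let $\kappa_{2l}=p\mu_{2l}+O(p^2)$ be the cumulants of $x_1$, and set
$$\theta_l=\frac nd\,\frac{\kappa_{2l}}{\sigma^{2l}}=(1+O(p))\,\frac{\mu_{2l}}{\mu_2^l}\,\rho^{1-l},\qquad\text{so that }\theta_1=1.\tag{3}$$
For $1\le l\le h$ let $\beta_l=\binom m{2l-1}(m-2l)!!\,\theta_l$, where $(-1)!!=1$. Define
$$\beta=\sum_l\beta_l,\qquad \Gamma=\frac{\beta^2}{(2m-1)!!},\qquad a_*^m=\frac dn\cdot\frac{\sigma^{1-m}\beta}{(2m-1)!!},$$
$$\chi=\sum_l\big[2(h+l-1)(h+l-2)-m(m-1)\big]\beta_l .$$
The bracket increases with $l$, is negative at $l=1$, and is positive at $l=h$. If the factors $1+O(p)$ in (3) are dropped, $\chi$ becomes a polynomial in $1/\rho$. By Descartes' rule of signs it vanishes at exactly one positive load $\rho_*=\rho_*(m,\mu)$. It is positive below $\rho_*$ and negative above. For $m=3$,
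$$\rho_*=\frac{\mu_4}{\mu_2^2},\qquad \Gamma=\frac{(3+\theta_2)^2}{15},\qquad\theta_2=(1+O(p))\frac{\rho_*}{\rho}.$$

Call $W$ *$\delta$-flat* if some positive multiple $V$ of it, with columns $v_i$, satisfies
$$\max_i\big|\|v_i\|^2-1\big|\le\delta,\qquad\Big\|\frac dnVV^T-I\Big\|_{\rm op}\le\delta,\qquad\max_i\frac dn\sum_j\langle v_i,v_j\rangle^4\le\delta.\tag{4}$$
Such a matrix is an approximate equal-norm tight frame in which the interference on each feature comes mostly from small overlaps.

**Theorem 2.1.** *Fix $\eta\in(0,1)$. There are $c,p_0,d_0>0$, depending only on $m,\mu,\eta$, such that the following hold whenever $d\ge d_0$, $p\le p_0$ and $d^3\le n\le e^{\sqrt d}$.*

1. *Let $\rho\ge\rho_*+\eta$ and $s\ge a_*$. With probability at least $1-d^{-c}$, the matrix $W(t)$ is $d^{-c}$-flat for every $t\in[0,\infty]$, and*
$$\sup_{t\ge0}\tilde{\mathcal L}(W(t))=\tilde{\mathcal L}(W_\infty)=(1+O(d^{-c}))\,\Gamma\mu_2\,pd=\Theta(pd).$$
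2. *Let $\eta\le\rho\le\rho_*-\eta$ and $s>0$. Then almost surely $W_\infty$ is not $c$-flat.*
3. *Let $\rho$ be arbitrary, $s\ge1$ and $d\le k\le n$. Set all but the first $k$ columns of $W(0)$ to zero. With probability at least $1-\eta$,*
$$\tilde{\mathcal L}(W_\infty)\gtrsim\min\big(pk,\;pd^m,\;pd^m(pk)^{1-m}\big).$$

Parts 1 and 2 are proved in Section 3, and part 3 in Section 4. In part 1 we have $a_*\lesssim p^{1/m}$, so every $s\ge1$ is covered.

**Remark 2.2.** Let $n>d^m$. By (2), the flow in part 1 misses the optimum by a factor $\gtrsim\min(d^{m-1},p^{1/m-1})$, which is **the entire advantage that BW establish for superposition**. For $m=3$ and $\rho\ge1.2\rho_*$, it does strictly worse than the best linear autoencoder.

Adding features can therefore ruin training. At $p=d^{-m}$ the optimum is $\Theta(1)$ for every $n>d^m$. The flow attains this order when $n=2d^m$, by part 3 with $k=n$. It attains only $\Theta(d^{1-m})$ once $n\ge(\rho_*+\eta)d^{m+1}$.

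**Remark 2.3.** Constants $c,C$, and those implicit in $O(\cdot)$, $\lesssim$ and $\asymp$, depend only on $m,\mu,\eta$. Unmarked norms of matrices and tensors are Euclidean. We abbreviate $\sum_i^*=\frac dn\sum_{i=1}^n$. For a family $z=(z_i)$ of scalars or vectors we put $\|z\|_*^2=\sum_i^*\|z_i\|^2$, and $\nabla_*$ is the gradient for the corresponding inner product.

## 3 Upper bounds

We assume $\rho\ge\rho_*+\eta$ until Section 3.4, and write $\varepsilon=1/\rho\lesssim1$. For small $p_0$, (3) gives $\theta_k\asymp\varepsilon^{k-1}$, $\beta\asymp1$ and $\chi\le-c$.

### 3.1 The rescaled flow

For a matrix $V$ with columns $v_i$, put
$$A=V^TV,\qquad a_i=A_{ii},\qquad R_{ik}=\sum\nolimits_j^*A_{ij}^{2k},\qquad R_i=(R_{i1},\dots,R_{im}).$$
Define the moment polynomials $B_j$ by
$$\exp\Big(\sum_{k\ge1}c_k\frac{t^{2k}}{(2k)!}\Big)=\sum_{j\ge0}B_j(c_1,c_2,\dots)\frac{t^{2j}}{(2j)!}.$$
They satisfy $B_j(c_1,0,\dots)=(2j-1)!!\,c_1^j$ and $\partial_kB_j=\binom{2j}{2k}B_{j-k}$.

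The variable $(Ax)_i$ has $2k$-th cumulant $\sigma^{2k}\theta_kR_{ik}$, and the moment–cumulant formula gives
$$\mathbb E\,x_i(Ax)_i^m=\sum_{l=1}^h\binom m{2l-1}\kappa_{2l}\,a_i^{2l-1}\,\mathbb E(Ax)_i^{2h-2l}.$$
Accordingly, define
$$\mathsf p(a,r)=\frac1\beta\sum_{l=1}^h\binom m{2l-1}\theta_l\,a^{2l-1}B_{h-l}(\theta_1r_1,\theta_2r_2,\dots),\qquad \mathsf q(r)=\frac{B_m(\theta_1r_1,\theta_2r_2,\dots)}{(2m-1)!!}.$$
Both equal $1$ at the *reference point* $a=1$, $r=(1,0,\dots,0)$. We have
$$P(V)=\sigma^{m+1}\beta\sum\nolimits_i^*\mathsf p(a_i,R_i),\qquad Q(V)=\sigma^{2m}\frac nd(2m-1)!!\sum\nolimits_i^*\mathsf q(R_i).$$
By homogeneity, with $\tau=(a_*/s)^m$,
$$\tilde{\mathcal L}(\sqrt sV)=\Gamma\mu_2p\,\tau^{-2}\sum\nolimits_i^*(2\tau\mathsf p-\mathsf q)(a_i,R_i).\tag{5}$$

To remove the overall scale, set
$$f=2\tau\mathsf p-\mathsf q+2m(1-\tau)a,\qquad\Phi_\tau(V)=\sum\nolimits_i^*f(a_i,R_i),$$
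and solve
$$\dot V=\nabla_*\Phi_\tau(V),\qquad\dot\tau=8m^2\tau(1-\tau),\qquad V(0)=V_0,\quad\tau(0)=(a_*/s)^m\in(0,1].\tag{6}$$
Then $\tau$ is nondecreasing and tends to $1$. The matrix $W=\sqrt{a_*}\,\tau^{-1/(2m)}V$ has velocity proportional to
$$\dot V-4m(1-\tau)V=\nabla_*\sum\nolimits_i^*(2\tau\mathsf p-\mathsf q)(a_i,R_i).$$
By (5), $\dot W$ equals $\nabla\tilde{\mathcal L}(W)$ times a continuous positive function of $\tau\in[\tau(0),1]$. So (6) traces the whole training trajectory, up to a change of time.

Let $f_a,f_1,\dots,f_m$ be the partial derivatives of $f$ at the reference point. With $\pi_l=\beta_l/\beta$ and $\bar a=\frac1n\sum_ia_i$, define
$$F(a,r)=f(a,(r,0,\dots,0))=2\tau\sum_l\pi_la^{2l-1}r^{h-l}-r^m+2m(1-\tau)a,$$
$$\psi(a)=F(a,a)+f_1a,\qquad\Psi(a_1,\dots,a_n)=\sum\nolimits_i^*F(a_i,\bar aa_i).$$

**Lemma 3.1.** *Write $\alpha_i=a_i-1$. The following hold uniformly for $\tau\in[0,1]$ and $\max_i|\alpha_i|\le\delta$, if $\delta$ is a small enough constant.*

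1. $-f_k\asymp\varepsilon^{k-1}$ *for* $1\le k\le m$.
2. $\alpha_i\psi'(a_i)\le-c\,\alpha_i^2$.
3. $\Psi(\mathbf 1)-\Psi(a)\asymp\|\alpha\|_*^2$, $\ \|\nabla_*\Psi\|_*\lesssim\|\alpha\|_*$, *and* $\ \sum_i^*\alpha_ia_i(\nabla_*\Psi)_i\le-c\|\alpha\|_*^2$.

*Proof.* Write $(j)_k$ for the falling factorial. The formula for $\partial_kB_j$ gives
$$f_k=-\theta_k\frac{2^k}{(2k)!}\Big[(m)_k-2\tau\sum_l\pi_l(h-l)_k\Big].$$
Since $2(h-1)=m-1$, we have $0\le2(h-l)_k\le\frac{m-1}m(m)_k$. This proves the first claim.

The function $F(a,a^2)=2\tau a^m-a^{2m}+2m(1-\tau)a$ has zero derivative at $a=1$. Hence $\psi'(1)=f_a+2f_1=0$. Also
$$\psi''(1)=2\tau\sum_l\pi_l(h+l-1)(h+l-2)-m(m-1)\le\chi/\beta\le-c,$$
which proves the second claim.

By permutation symmetry and $f_a+2f_1=0$, the point $\mathbf 1$ is critical for $\Psi$. The Hessian there equals $\psi''(1)$ on vectors with mean zero, and $2\tau m(m-1)-2m(2m-1)\le-2m^2$ on constant vectors. Averaging is a contraction for $\|\cdot\|_*$, so the Hessian changes by $O(\delta)$ on the cube $\max|\alpha_i|\le\delta$. Thus $\Psi$ is strongly concave there, with bounded Hessian. The third claim follows, since the weights $a_i$ change the last sum by only $O(\delta\|\alpha\|_*^2)$. ∎

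### 3.2 Estimates near a flat matrix

Put $u_i=v_i/\|v_i\|$, and let $T^\circ=d\,\mathbb E\,u^{\otimes4}$ for $u$ uniform on the unit sphere. Define
$$S=\sum\nolimits_i^*v_iv_i^T,\qquad H=S-\bar aI,\qquad T_k=\sum\nolimits_i^*v_i^{\otimes2k},\qquad E_k=\|T_k\|^2=\sum\nolimits_i^*R_{ik}.$$
The matrix $H$ is traceless. We track the quantities
$$X=\|\alpha\|_*+\|H\|,\qquad\Delta=\Big\|\sum\nolimits_i^*u_i^{\otimes4}-T^\circ\Big\|,\qquad g=(d^{-1/2}+\Delta)^{1/2},\qquad\zeta=g+\|H\|.$$
Here $X$ measures the failure to be a unit-norm tight frame, and $g$ measures how unevenly the directions are spread. We work in the region
$$\mathcal R=\{V:\ \max_i|\alpha_i|\le\delta,\ \ \zeta\le\delta,\ \ X\le3\},$$
where $\delta\le1/4$ is a small constant. On $\mathcal R$ we have $\frac12I\preceq S\preceq\frac32I$, and the tensor estimates of Lemma A.1 apply with constants independent of $\delta$.

Put $e_i=v_i^THv_i$, so that $R_{i1}=\bar aa_i+e_i$ and $\sum_i^*e_i=\|H\|^2$. Then $f(a_i,R_i)$ is a polynomial with bounded coefficients in $\alpha_i$, $\bar\alpha=\bar a-1$ and
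$$y_i=(e_i,\theta_2R_{i2},\dots,\theta_mR_{im}).$$
The monomials free of $y_i$ sum to $F(a_i,\bar aa_i)$. Those consisting of a single coordinate of $y_i$ sum to $f_1e_i+\sum_{k\ge2}f_kR_{ik}$. Calling the rest $\omega_i$, we obtain
$$\Phi_\tau=\Psi(a)+f_1\|H\|^2+\sum_{k\ge2}f_kE_k+\sum\nolimits_i^*\omega_i.\tag{7}$$
Every monomial of $\omega_i$ has degree at least two and contains a coordinate of $y_i$. By Lemma A.1(a,c), all these variables are bounded on $\mathcal R$, and
$$\|y\|_*\lesssim g\|H\|+\varepsilon(d^{-1/2}+g\Delta)\lesssim g(X+\varepsilon).\tag{8}$$

The next lemma shows that the higher cumulants of the sparse input penalize unevenly spread directions. This penalty controls the drift at infinite time.

**Lemma 3.2.** *For a large enough constant $K$, the function*
$$\mathcal D_\tau(V)=\Psi(\mathbf 1)+\frac{3d}{d+2}f_2+\frac{K\varepsilon}d-\Phi_\tau(V)$$
*is affine in $\tau$. It satisfies $\mathcal D_\tau\asymp X^2+\varepsilon g^4+\varepsilon^2E_3$ on $\mathcal R$, uniformly for $\tau\in[0,1]$.*

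*Proof.* The function is affine because $f$ is. We have $|\sum_i^*\omega_i|\lesssim\|y\|_*(\|\alpha\|_*+\|y\|_*)$. Inserting the first bound of (8) and Lemma A.1(d) into (7) gives
$$\mathcal D_\tau=\big[\Psi(\mathbf 1)-\Psi(a)\big]-f_1\|H\|^2-f_2\Delta^2-\sum_{k\ge3}f_kE_k+\frac{K\varepsilon}d+O\Big(g(X^2+\varepsilon\Delta^2)+\frac{\varepsilon X}{\sqrt d}+\frac\varepsilon d\Big).$$
For $k\ge3$ we have $0\le E_k\lesssim E_3$. So by Lemma 3.1, the first four terms together are $\asymp X^2+\varepsilon\Delta^2+\varepsilon^2E_3$.

The first error is absorbed because $g\le\delta$. The other two are at most a small multiple of $X^2$ plus $C\varepsilon/d$, and are absorbed when $K$ is large. Finally, $\Delta^2+1/d\asymp g^4$. ∎

**Lemma 3.3.** *While the solution of (6) is in $\mathcal R$, at almost every time,*
$$\frac{d}{dt}\|\alpha\|_*\le-c\|\alpha\|_*+C\zeta(X+\varepsilon),\qquad\frac{d}{dt}\|H\|\le-c\|H\|+C\zeta(X+\varepsilon),\tag{9}$$
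$$|\dot g|+\Big\|\frac{d}{dt}\sum\nolimits_i^*u_i^{\otimes6}\Big\|\lesssim\|\dot u\|_*\lesssim\|H\|+\zeta(X+\varepsilon),\tag{10}$$
$$\frac{d}{dt}|\alpha_i|\le-c|\alpha_i|+C\zeta\qquad\text{for every }i.\tag{11}$$

*Proof.* Let $N$ be the $\nabla_*$-gradient of the last two terms of (7). Then
$$\dot v_i=2(\nabla_*\Psi)_i\,v_i+4f_1Hv_i+N_i.\tag{12}$$
To bound $N$, let a prime denote differentiation in a direction $(z_i)$ with $\|z\|_*=1$. Clearly $\|a'\|_*\lesssim1$. Lemma A.1(b) gives $\|H'\|\lesssim1$, and $\|T_k'\|\lesssim g$ for $k\ge2$. Hence $|E_k'|\lesssim g$ for $k\ge2$. Next,
$$e_i'=2\langle Hv_i,z_i\rangle+v_i^TH'v_i,\qquad R_{ik}'=\langle T_k',v_i^{\otimes2k}\rangle+2k\sum\nolimits_j^*A_{ij}^{2k-1}\langle v_j,z_i\rangle.$$
For $k\ge2$, Cauchy–Schwarz bounds the last sum by $R_{i,2k-1}^{1/2}(z_i^TSz_i)^{1/2}\lesssim g\|z_i\|$. With Lemma A.1(a,b) this gives $\|y'\|_*\lesssim\zeta$. The form of $\omega_i$ implies
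$$\Big|\sum\nolimits_i^*\omega_i'\Big|\lesssim\|y\|_*\|a'\|_*+(\|\alpha\|_*+\|y\|_*)\|y'\|_*.$$
Using (8) and $|f_k|\lesssim\varepsilon$ for $k\ge2$, we conclude that
$$\|N\|_*\lesssim\zeta(X+\varepsilon).$$

From (12),
$$\dot a_i=4a_i(\nabla_*\Psi)_i+8f_1e_i+2\langle v_i,N_i\rangle,$$
$$\frac12\frac{d}{dt}\|H\|^2=4\sum\nolimits_i^*(\nabla_*\Psi)_ie_i+8f_1\operatorname{tr}(HSH)+2\sum\nolimits_i^*\langle Hv_i,N_i\rangle.$$
We have $\|e\|_*\lesssim g\|H\|$ and $\sum_i^*\|Hv_i\|^2=\operatorname{tr}(HSH)\asymp\|H\|^2$. So (9) follows from Lemma 3.1.

The first term of (12) does not move $u_i$, which gives the second bound in (10). By Lemma A.1(b), both $\sum_i^*u_i^{\otimes4}$ and $\sum_i^*u_i^{\otimes6}$ move with speed $O(g\|\dot u\|_*)$. Since $2g\dot g=\dot\Delta$, the first bound follows.

For (11), write $\partial f(i)$ for a partial derivative at $(a_i,R_i)$. Differentiating $\Phi_\tau$ directly gives
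$$\dot a_i=4a_i\,\partial_af(i)+\sum_{k=1}^m4k\sum\nolimits_j^*\big(\partial_kf(i)+\partial_kf(j)\big)A_{ij}^{2k}.$$
The terms with $k\ge2$ are $O(g^2)$. By Cauchy–Schwarz,
$$\Big|\sum\nolimits_j^*(\partial_1f(j)-f_1)A_{ij}^2\Big|\lesssim(\|\alpha\|_*+\|y\|_*)R_{i2}^{1/2}\lesssim g.$$
Also $R_{i1}=a_i+O(\zeta)$, because $|\bar\alpha|\le3/\sqrt d$. Therefore $\dot a_i=4a_i\psi'(a_i)+O(\zeta)$, and Lemma 3.1 gives (11). ∎

### 3.3 The $O(pd)$ bound for all time

Lemma 3.2 controls $g$ only once $\mathcal D_\tau\ll\varepsilon$, which fails at initialization. We first use Lemma 3.3 to reach that level.

*Proof of Theorem 2.1, part 1.* Work on the event of Lemma A.2. Let $t_{\rm exit}$ be the first time at which $V$ leaves $\mathcal R$. All estimates below are for $t<t_{\rm exit}$.

*Step 1: times up to $t_1=c_1\varepsilon^{-1}\log d$.* For small $\delta$, adding the inequalities in (9) gives $\dot X\le-cX+C\varepsilon\zeta$. Hence
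$$X(t)\le2e^{-ct}+C\varepsilon\sup_{[0,t]}\zeta,\qquad\int_0^t(X+\varepsilon)\lesssim1+\varepsilon t.\tag{13}$$
Define
$$Y(t)=d^{-1/5}+\int_0^t\|\dot u\|_*+K'\|H(t)\|.$$
By (10) and the initial bounds, $\zeta\lesssim Y$ and $E_3^{1/2}\lesssim\|\sum_i^*u_i^{\otimes6}\|\lesssim Y$. For a large constant $K'$, the negative term for $\|H\|$ in (9) cancels the term $\|H\|$ in (10). This leaves $\dot Y\lesssim Y(X+\varepsilon)$.

Grönwall's inequality and (13) now give $Y(t)\lesssim d^{-1/5}e^{C\varepsilon t}$. Choose $c_1$ so small that $Y\lesssim d^{-1/10}$ on $[0,t_1]$. On this interval, $\zeta\lesssim d^{-1/10}$ and $X\le2+o(1)$.

If $t_1<t_{\rm exit}$, then (13) also gives
$$X(t_1)\lesssim d^{-cc_1/\varepsilon}+\varepsilon d^{-1/10}.$$
The first term is the square of $d^{-cc_1/(2\varepsilon)}$, which is both $O(\varepsilon)$ and at most $d^{-cc_1\rho_*/2}$. By Lemma 3.2, $\mathcal D_{\tau(t_1)}(V(t_1))\lesssim\varepsilon d^{-c_2}$ for some $c_2>0$.

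*Step 2: all later times.* Lemma 3.2 shows that $\mathcal D_0\asymp\mathcal D_1\asymp\mathcal D_\tau$ on $\mathcal R$. Thus
$$\frac{d}{dt}\mathcal D_\tau(V)=-\|\dot V\|_*^2+\dot\tau\,(\mathcal D_1-\mathcal D_0)(V)\le C\dot\tau\,\mathcal D_\tau(V).$$
Since $\int\dot\tau\le1$, we get $\mathcal D_\tau(V)\lesssim\varepsilon d^{-c_2}$ for every $t\ge t_1$. Lemma 3.2 then gives $X+g\lesssim d^{-c_2/4}$.

*Step 3: individual columns.* The two steps show that $\zeta\lesssim d^{-c}$ and $X\le2+o(1)$ throughout. By (11), also $\max_i|\alpha_i|\lesssim d^{-c}$. All three constraints defining $\mathcal R$ hold with room to spare, so $t_{\rm exit}=\infty$.

These bounds and Lemma A.1(c) give (4) with tolerance $O(d^{-c})$ at all times. In particular, $\mathsf p(a_i,R_i)$ and $\mathsf q(R_i)$ are $1+O(d^{-c})$ for every $i$. Letting $\tau\to1$ in (5) gives the value of $\tilde{\mathcal L}(W_\infty)$. This value is the supremum, since $\tilde{\mathcal L}$ is nondecreasing along the flow. Decreasing $c$ absorbs the implicit constants in the flatness and probability bounds. ∎

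**Remark 3.4.** The trap also captures discrete gradient descent, and it contains a local minimum of the loss. For small $c'>0$, the limit of $V(t)$ is interior to the compact set
$$\mathcal K=\{V\in\mathcal R:\ \mathcal D_1(V)\le\varepsilon d^{-8c'},\ \max_i|\alpha_i|\le d^{-c'}\}.$$
On $\mathcal K$ we have $X+\zeta\lesssim d^{-2c'}$. A short enough gradient step for $\Phi_1$ does not increase $\mathcal D_1$, and by (11) it decreases every $|\alpha_i|\ge d^{-c'}/2$. So it maps $\mathcal K$ into itself.

Euler's method converges on bounded time intervals. Hence gradient descent with any sufficiently small constant step size, depending on the instance, enters $\sqrt{a_*}\,\mathcal K$ and never leaves. Moreover, a maximizer of $\Phi_1$ over $\mathcal K$ must be critical, and so is interior to $\mathcal K$. After rescaling it is a local minimum of the loss.

### 3.4 Sharpness of the threshold

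*Proof of Theorem 2.1, part 2.* Now $\theta_k\asymp1$ and $\chi/\beta\gtrsim1$, and identity (5) still holds. Let $W$ be a $\delta$-flat critical point. Write $W=\sqrt{a_*}\,\tau^{-1/(2m)}V$ with $V$ as in (4). Euler's identity gives $P(W)=Q(W)$, so $\tau=1+O(\delta)$.

Replace $v_1$ by $\sqrt\lambda\,v_1$. Then $a_1$ becomes $\lambda a_1$, and
$$R_{1k}\mapsto\lambda^kR_{1k}+\frac dna_1^{2k}(\lambda^{2k}-\lambda^k),\qquad R_{jk}\mapsto R_{jk}+\frac dnA_{1j}^{2k}(\lambda^k-1)\quad(j\ne1).$$
Differentiate $\sum_j(2\tau\mathsf p-\mathsf q)(a_j,R_j)$ twice at $\lambda=1$. The term $j=1$ contributes $\chi/\beta+O(\delta+d/n)$. Each other term contributes $O(\frac dnA_{1j}^4)$, because $R_{j1}$ is affine in $\lambda$. By (4) these sum to $O(\delta)$. So for small $\delta$, the Hessian of $\tilde{\mathcal L}$ at $W$ has a positive eigenvalue.

Lee et al. (2019) prove the following for a $C^1$ map whose Jacobian is everywhere invertible: the points whose orbits converge to a fixed point with a Jacobian eigenvalue of modulus above one form a null set. We apply this to the time-one map of the flow. Since $W(0)$ has a density, the claim follows. ∎

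**Remark 3.5.** The mechanism is easiest to see at $m=3$ and $\tau=1$. Each squared norm approximately climbs the potential
$$\psi(a)=\frac{2(3a^2+\theta_2a^3)}{3+\theta_2}-a^3+f_1a,\qquad\psi''(1)=\frac{6(\theta_2-1)}{3+\theta_2}.$$
The term $\theta_2a^3$ is the feature's own cubic response. The term $3a^2$ is its response linearized around the interference. At high load the latter dominates, and it grows more slowly than the cost $a^3$. Any feature that gets slightly ahead is then pulled back, so the network never selects a subset to represent well.

## 4 Lower bounds

The failure disappears if the subset is selected in advance. Flipping the sign of one column leaves $\tilde{\mathcal L}$ unchanged, so zero columns remain zero under the flow. Put $\nu=\|W\|^2$. For matrices with at most $k$ nonzero columns, (1) and Jensen's inequality give
$$P\ge P_-\nu^m,\qquad P_-=p\mu_{m+1}k^{1-m}.$$

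**Lemma 4.1.** *Let $W(0)$ have at most $k$ nonzero columns. Suppose that $Q\le Q_+\nu^{2m}$ and $\nu^m\ge P_-/Q_+$ at time zero, for some $Q_+>0$. Then $\tilde{\mathcal L}(W_\infty)\ge P_-^2/Q_+$.*

*Proof.* Euler's identity gives $\dot\nu=8m(P-Q)$. By Cauchy–Schwarz,
$$\|\nabla\tilde{\mathcal L}\|^2\ge\frac{\dot\nu^2}{4\nu}=2m\frac{\dot\nu}\nu(P-Q).$$
Let $J=(2P_-\nu^m-\tilde{\mathcal L})/\nu^{2m}$, so that $J(0)\le Q_+$. Then
$$\nu^{2m}\dot J=-\|\nabla\tilde{\mathcal L}\|^2+2m\frac{\dot\nu}\nu(\tilde{\mathcal L}-P_-\nu^m)\le2m\frac{\dot\nu}\nu(P-P_-\nu^m).$$
Hence $J$ does not increase while $P<Q$.

Stop at the first time in $[0,\infty]$ at which $P\ge Q$ or $\nu^m=P_-/Q_+$. Such a time exists because $P=Q$ at $W_\infty$. In the first case, $\tilde{\mathcal L}\ge P\ge P_-\nu^m\ge P_-^2/Q_+$. In the second, $\tilde{\mathcal L}\ge2P_-\nu^m-Q_+\nu^{2m}=P_-^2/Q_+$. Afterwards $\tilde{\mathcal L}$ cannot decrease. ∎

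*Proof of Theorem 2.1, part 3.* Let $V$ be $V_0$ with its last $n-k$ columns zeroed, and let $A=V^TV$. Rosenthal's inequality (Rosenthal, 1970) states that
$$\mathbb E\Big(\sum_jZ_j\Big)^{2m}\lesssim\sum_j\mathbb EZ_j^{2m}+\Big(\sum_j\mathbb EZ_j^2\Big)^m$$
for independent centered $Z_j$. Apply it to $Z_j=A_{ij}x_j$, conditionally on $V$. We have $\mathbb EA_{ii}^{2m}\lesssim1$, and $\mathbb EA_{ij}^{2m}\lesssim d^{-m}$ for $i\ne j$. With Minkowski's inequality this yields
$$\mathbb E\,Q(V)\lesssim kM,\qquad M=p+pkd^{-m}+(pk/d)^m.$$
So with probability at least $1-\eta$, both $Q(V)\lesssim kM$ and $\|V\|^2\ge k/2$. Since $M\ge p$ and $s\ge1$, Lemma 4.1 applies with $Q_+=Ck^{1-2m}M$ for a large $C$. It gives
$$\tilde{\mathcal L}(W_\infty)\gtrsim\frac{p^2k}M\asymp\min\big(pk,\;pd^m,\;pd^m(pk)^{1-m}\big).\qquad∎$$

**Remark 4.2.** For $n>d^m$, take $k=\min(d^m,\lceil dp^{1/m-1}\rceil)$, the number of columns used by BW. Part 3 then gives $\tilde{\mathcal L}(W_\infty)\gtrsim\min(pd^m,dp^{1/m})$. The estimates on $P$ and $Q$ are those of BW, applied to random columns, and Lemma 4.1 carries them through training. Thus training can match their bound without a finite-field construction, provided it starts with the right number of features.

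## 5 Open problems and future directions

1. We do not determine the trained value in the window $1\ll pn<\rho_*d$. Part 2 shows that the flow leaves the flat matrices at constant loads below $\rho_*$, and part 3 with $k=n$ gives a lower bound. How many features survive?
2. Part 1 does not cover $s\ll a_*$, which includes entries of variance $1/n$. Nor does it cover stochastic gradients, adaptive methods, or small widths such as $d=10,15$ in the experiments of BW. Which of these escape the trap, and how quickly?
3. The experiments of Guo et al. (2026) show ReLU models with biases discarding features at high load. It would be useful to characterize the activations for which flat matrices are stable.

## A Auxiliary lemmas

We use the notation of Section 3.2. The expansion in part (d) below is the classical one behind the inequality of Sidel'nikov (1974).

**Lemma A.1.** *Suppose $\max_i|\alpha_i|\le1/4$ and $\zeta\le1/4$.*

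(a) *For every traceless symmetric matrix $M$, $\ \|(v_i^TMv_i)_i\|_*\lesssim g\|M\|$.*

(b) *For $3\le k\le2m$, any scalars or vectors $z_i$, and any tensor $T$ of order $k$,*
$$\Big\|\sum\nolimits_i^*z_i\otimes v_i^{\otimes k}\Big\|\lesssim g\|z\|_*,\qquad\big\|(\langle T,v_i^{\otimes k}\rangle)_i\big\|_*\lesssim g\|T\|.$$
*For $k=1$ these bounds hold without the factor $g$. They also hold with $u_i$ in place of $v_i$.*

(c) *For $2\le k\le2m$, we have $R_{ik}\lesssim g^2$, $\ \|(R_{ik})_i\|_*\lesssim d^{-1/2}+g\Delta$, and $E_k\lesssim1$.*

(d) $E_2=\frac{3d}{d+2}+\Delta^2+O\big(X/\sqrt d+g\Delta X+g^2X^2\big)$.

*Proof.* Write $\sum_i^*u_i^{\otimes4}=T^\circ+\Xi$, so that $\|\Xi\|=\Delta$. For any vector $v$ and traceless symmetric $M$, the fourth moments of the sphere give
$$\langle T^\circ,v^{\otimes4}\rangle=\frac{3\|v\|^4}{d+2},\qquad\|T^\circ\|^2=\frac{3d}{d+2},\qquad\langle T^\circ,M\otimes M\rangle=\frac{2\|M\|^2}{d+2}.$$

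(a) We have $\sum_i^*(v_i^TMv_i)^2\lesssim\langle T^\circ+\Xi,M\otimes M\rangle\le(\frac2{d+2}+\Delta)\|M\|^2$.

(b) The Gram matrix of the $v_i^{\otimes k}$ is $A^{\odot k}$. So both bounds hold with the factor $(\frac dn\|A^{\odot k}\|_{\rm op})^{1/2}$. For $k=1$ this factor is $\|S\|_{\rm op}^{1/2}\lesssim1$.

Let $\tilde A$ be the Gram matrix of the traceless matrices $v_iv_i^T-\frac{a_i}dI$. Its entries are $A_{ij}^2-a_ia_j/d$, and (a) says that $\frac dn\|\tilde A\|_{\rm op}\lesssim g^2$. The Schur product theorem gives $\|A\odot Z\|_{\rm op}\le\max_ia_i\cdot\|Z\|_{\rm op}$ for $Z\succeq0$. Since
$$A^{\odot3}=\tfrac1d\operatorname{diag}(a)\,A\operatorname{diag}(a)+A\odot\tilde A,$$
we get $\frac dn\|A^{\odot3}\|_{\rm op}\lesssim g^2$. The same Schur bound handles higher powers. Replacing $v_i$ by $u_i$ only introduces bounded scalar factors.

(c) We have
$$R_{ik}\lesssim\sum\nolimits_j^*\langle u_i,u_j\rangle^4=\frac3{d+2}+\langle\Xi,u_i^{\otimes4}\rangle.$$
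This gives the first bound, and with (b) the second. Summing over $i$ gives $E_k\lesssim\|T^\circ+\Xi\|^2\lesssim1$.

(d) Expanding the square around $T^\circ$,
$$E_2=\frac{3d}{d+2}+\frac6{d+2}\sum\nolimits_i^*(a_i^2-1)+\|T_2-T^\circ\|^2.$$
The middle term is $O(X/\sqrt d)$ by Cauchy–Schwarz. By (b), the tensor $T_2-T^\circ-\Xi=\sum_i^*(a_i^2-1)u_i^{\otimes4}$ has norm $O(gX)$. ∎

**Lemma A.2.** *Let $d^3\le n\le e^{\sqrt d}$. With probability $1-O(d^{-1/5})$, the matrix $V_0$ has $X\le2$, and each of $\max_i|\alpha_i|$, $g$, $\|H\|$ and $\|\sum_i^*u_i^{\otimes6}\|$ is at most $d^{-1/5}$.*

*Proof.* Both $\Xi$ and $H$ are sums of independent centered terms. Hence $\mathbb E\Delta^2+\mathbb E\|H\|^2\lesssim d^2/n\le1/d$. Also
$$\mathbb E\Big\|\sum\nolimits_i^*u_i^{\otimes6}\Big\|^2\le\frac{d^2}n+d^2\,\mathbb E\langle u_1,u_2\rangle^6\le\frac{16}d.$$
By Markov's inequality, all three norms are at most $\frac12d^{-2/5}$ with probability $1-O(d^{-1/5})$. For large $d$ this gives $g\le d^{-1/5}$.

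Each $da_i$ is chi-squared with $d$ degrees of freedom, so $\mathbb P(|\alpha_i|>d^{-1/5})\le2e^{-d^{3/5}/8}$. A union bound controls the maximum. Finally, $\|\alpha\|_*^2$ has mean $2$ and variance $O(1/n)$, so $\|\alpha\|_*\le3/2$ with probability $1-O(1/n)$. ∎
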